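# Generative Modeling of Thin Strange Attractors: A Sharp Threshold for the Latent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jensen–Shannon convergence theory for generative adversarial networks (GAN) trained on one chaotic trajectory assumes a positive invariant density. Strange attractors of dissipative systems have no such density. We consider a compactly supported, ergodic, hyperbolic SRB measure $\mu$ of a $C^\infty$ flow with $u$ non-negative Lyapunov exponents. We assume that it is *thin*, meaning that its dimension satisfies $d_\mu<u+1$, as for the Lorenz attractor. We prove that the critical latent dimension for generators of Hölder class $C^r$, $r\ge1$, is $u+r(d_\mu-u)$. Below this value every generated measure is singular to $\mu$. Above it the Jensen–Shannon divergence can be made arbitrarily small. The construction rests on a Kakeya-type estimate. We then show that a suitably configured, exactly optimized GAN learns $\mu$ from one typical trajectory of length $T$ at resolution $T^{-\gamma}$, for any $0<\gamma<1/(d_\mu-u)$. No mixing is assumed. The training data themselves fail to resolve $\mu$ as soon as $\gamma>1/(d_\mu-1)$.

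**Keywords:** Generative adversarial networks · Latent dimension · SRB measures · Sard's theorem · Lorenz attractor

## 1. Introduction

The long-time statistics of a dissipative chaotic flow are carried by an attractor of zero volume. The relevant invariant measure is often smooth along the expanding directions and fractal across them. A generative model of the flow has to produce this measure by applying a regular map to simple noise.

Drygala, Winhart, di Mare and Gottschalk [1] trained GAN on the Lorenz attractor and on large eddy simulations. Building on [2], they also outlined a proof that a GAN with Hölder generators converges in Jensen–Shannon divergence along an ergodic trajectory. Kühl and Gottschalk [3] obtained rates for systems modeled by Young towers. Both results require a strictly positive Hölder density and use as many latent variables as state variables. The Lorenz experiment in [1], however, has a singular target and uses 100 latent variables for three state variables.

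For singular targets it is customary to add noise [4] or to use a weaker distance [5, 6, 7]. In weak distances, space-filling generators can compensate for missing latent variables [8]. For data on a smooth manifold, generative models can cover the support more finely than their training sets [9]. In geometric measure theory, Federer and Yomdin showed that a $C^r$ map on $\mathbb R^m$ sends its points of rank at most $u$ to a set of dimension at most $u+(m-u)/r$ [10, 11]. Maps with large critical images go back to Whitney and Kaufman [12], and measures of packing dimension below $m$ are carried by Lipschitz images of subsets of $\mathbb R^m$ [13]. These results leave open whether a *given* invariant measure attains the Federer–Yomdin bound.

In this work we show that every thin hyperbolic SRB measure of a smooth flow does. Its critical latent dimension is
$$m_r=u+r(d_\mu-u).$$
Thus each smooth direction costs one latent variable, and each unit of fractal dimension costs $r$. For $u\le m<m_r$ latent variables, the $C^r$ norm needed at resolution $\delta$ grows like $1/\delta$ to the sharp power $m_r/m-1$. The main difficulty is that unstable leaves which are close at one point may separate nearby, so the number of distinguishable leaves is not obviously controlled by $d_\mu$. We control it with Zahl's maximal estimate for plane curves [14].

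We then prove that an exactly optimized GAN attains this threshold from a single trajectory. With suitable parameters it resolves scales at which its own training data are asymptotically singular to the target. We do not treat the critical case itself, and without thinness we obtain only upper and lower bounds.

**Outline.** Section 2 introduces the measures and generators. Section 3 proves the threshold and Section 4 the learning theorem. Section 5 discusses test cases and Section 6 concludes. The facts needed from smooth ergodic theory are derived in Appendix A.

## 2. Methodology

We write $\lambda$ for Lebesgue measure in any dimension and $\mathcal N(S,t)$ for the number of balls of radius $t$ needed to cover $S$. Constants $c,C>0$ may change from line to line. The target $\mu$ is a probability measure with compact support in $(0,1)^d$.

### 2.1. Dimension and SRB measures

The measure $\mu$ has *exact dimension* $d_\mu$ if $\log\mu(B(y,t))/\log t\to d_\mu$ as $t\to0$, for almost every $y$. We call a compact set $A$ *regular* if this convergence is uniform on $A$. By Egorov's theorem, regular sets exhaust every Borel set in measure. For regular $A$, a packing argument gives
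$$\mu(A\cap B(y,\rho))\le\rho^{d_\mu}\delta^{-o(1)},\qquad \mathcal N(A\cap B(y,\rho),\delta)\le(\rho/\delta)^{d_\mu}\delta^{-o(1)} \tag{1}$$
as $\delta\to0$, uniformly in $y\in\mathbb R^d$ and $\delta\le\rho\le1$.

A *graph measure* is, up to an affine change of coordinates, the law of $(x,g(x))$, where $x$ is uniform on $[0,1]^u$ and $g$ is an independent random element of $C^\infty([0,1]^u,\mathbb R^{d-u})$. We call $\mu$ *$u$-laminated* if it is absolutely continuous with respect to a countable sum of graph measures. The graphs, or *leaves*, may cross.

Let $\varphi_t$ be a $C^\infty$ flow on a neighborhood of the support of $\mu$. We call $\mu$ a *hyperbolic SRB measure* if:

- it is invariant and ergodic;
- it has a positive Lyapunov exponent, and its only zero exponent is the simple one of the flow direction;
- its conditional measures on unstable manifolds are absolutely continuous.

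We choose the unit of time so that $f=\varphi_1$ is ergodic, which excludes only countably many units [15]. There is a measurable partition $\xi$ subordinate to the unstable manifolds such that $f^{-1}\xi$ refines $\xi$ [16]. Its conditional measures are denoted by $\mu_x^\xi$.

**Lemma 1.** *Let $\mu$ be a hyperbolic SRB measure with $u$ non-negative exponents, counted with multiplicity. Let $h$ be their sum, and let $-\chi$ be the negative exponent closest to zero.*

1. *$\mu$ is $u$-laminated.*
2. *$\mu$ has an exact dimension $u<d_\mu\le u+h/\chi$. Equality holds if all negative exponents coincide.*
3. *For almost every $x$ there is a random triple $(y,t_0,y')$ such that $y\sim\mu_x^\xi$, $t_0\in[0,1]$, the law of $y'$ is absolutely continuous with respect to $\mu$, and almost surely $|\varphi_{t+t_0}(y)-\varphi_t(y')|\to0$ exponentially as $t\to\infty$.*

The proof is in Appendix A. We call $\mu$ *thin* if $d_\mu<u+1$. This holds whenever $h<\chi$, and in particular for every hyperbolic SRB measure of a volume-contracting flow in $\mathbb R^3$.

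### 2.2. Generative learning for singular measures

Fix $r=k+\alpha\ge1$, with $k\ge0$ an integer and $0<\alpha\le1$, and write $C^r=C^{k,\alpha}$. For $K\ge1$, the generators with $m\ge1$ latent variables form the space
$$\mathcal H_K=\{\phi:[0,1]^m\to[0,1]^d:\ \|\phi\|_{C^r}\le K\}.$$

As in [1], the Jensen–Shannon divergence $\mathfrak d_{\rm JS}(\mu\|\nu)$ is the sum of the Kullback–Leibler divergences of $\mu$ and $\nu$ from $(\mu+\nu)/2$. It takes values in $[0,\log4]$. It tends to $0$ exactly when the total variation norm $\|\mu-\nu\|$ tends to $0$, and to $\log4$ exactly when that norm tends to $2$.

To describe a finite resolution $\delta$, let $\kappa_\delta(y)\propto e^{-|y|/\delta}$ be a probability density. Put $\nu^\delta=\nu*\kappa_\delta$ and $\nu^0=\nu$. Translating $\kappa_\delta$ by $a$ changes it by at most $|a|/\delta$ in $L^1$. The model error is
$$\mathcal E(K,\delta)=\inf_{\phi\in\mathcal H_K}\mathfrak d_{\rm JS}\big(\mu^\delta\,\|\,(\phi_*\lambda)^\delta\big).$$
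By data processing, $\mathcal E(K,\delta)\le\mathcal E(K,0)$.

## 3. Approximation theory for singular measures

**Theorem 1.** *Let $\theta\ge0$, and let $K_\delta\to\infty$ with $K_\delta=\delta^{-\theta+o(1)}$ as $\delta\to0$. In (a) and (b), assume that $\mu$ has exact dimension $d_\mu$, and put*
$$u=\lfloor d_\mu\rfloor,\qquad m_r=u+r(d_\mu-u).$$

*(a) If $(1+\theta)m<m_r$, then $\mathcal E(K_\delta,\delta)\to\log4$. In particular, if $m<m_r$, every $C^r$ generator has $\phi_*\lambda\perp\mu$.*

*(b) Suppose that $\mu$ is $u$-laminated and $m\ge u$. If $(1+\theta)m>m_r$, then $\mathcal E(K_\delta,\delta)\to0$. If $m>m_r$, then even $\mathcal E(K,0)\to0$ as $K\to\infty$.*

*(c) Let $\mu$ be any measure whose upper local dimension is at most $d_*$ almost everywhere. Then both conclusions of (b) hold with $rd_*$ in place of $m_r$.*

By Lemma 1, parts (a) and (b) apply to every thin hyperbolic SRB measure, and the two meanings of $u$ agree. Part (b) is the main assertion. Part (a) is a finite-resolution version of the Federer–Yomdin obstruction, and (c) is a by-product in the spirit of [12, 13].

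### 3.1. Too few latent variables

We use the polynomial case of Yomdin's quantitative Sard theorem [11]. If $P:[0,1]^m\to\mathbb R^d$ has degree at most $k$, and the singular values of $\nabla P$ are bounded on a set $Z$ by $a_1\ge a_2\ge\dots$, then
$$\mathcal N(P(Z),\rho)\le C(m,d,k)\sum_{i\ge0}a_1\cdots a_i\,\rho^{-i}. \tag{2}$$

*Proof of Theorem 1(a).* Suppose the claim fails. Then, along a sequence $\delta\to0$, there are $\phi\in\mathcal H_{K_\delta}$ such that $\mu^\delta$ and $(\phi_*\lambda)^\delta$ can be coupled to coincide with probability bounded below. Discard the tails of the noise and the complement of a large regular set $A$. This gives a constant $c_0>0$ and couplings of $y\sim\mu$ and $z\sim\lambda$ for which
$$\mathcal G=\{y\in A,\ |y-\phi(z)|\le C\delta\}$$
has probability at least $4c_0$.

Divide the latent cube into $\lceil(K_\delta/\delta)^{1/r}\rceil^m$ equal cubes and rescale each to $[0,1]^m$. On each of them, $\phi$ is within $C\delta$ of a polynomial $P$ of degree at most $k$. Since $\phi$ is bounded, the Landau–Kolmogorov inequality bounds its Lipschitz constant by $CK_\delta^{1/r}$. Hence $\|\nabla P\|_\infty\le C\delta^{1/r}$.

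Let $J_i$ be an $i\times i$ minor of $\nabla P$ with the largest supremum norm, and call this norm $\Lambda_i$. Put $\Lambda_0=1$ and
$$V(\rho)=\max_i\Lambda_i\rho^{-i}.$$
By the Remez inequality there is $c_1>0$, independent of $P$, such that the set $Z=\{|J_i|\ge c_1\Lambda_i\text{ for all }i\}$ has measure at least $1-c_0$. On $Z$, the product of the first $i$ singular values is comparable to $\Lambda_i$, for every $i$. Thus (2) gives
$$\mathcal N(P(Z),\rho)\le CV(\rho). \tag{3}$$

Keep only the cubes on which $\mathcal G$ has conditional probability at least $2c_0$. The part of $\mathcal G$ on which $z$ lies in the set $Z$ of a kept cube has probability at least $c_0$. In each kept cube, the set $E=\{z\in Z:\operatorname{dist}(P(z),A)\le C\delta\}$ has measure at least $c_0$.

The minor $J_i$ is the Jacobian of $i$ components of $P$ in $i$ of the variables. Fix the other variables so that the slice of $E$ has measure at least $c_0$. By Bézout's theorem, these components take each value at most $k^i$ times where $J_i\ne0$. By the area formula, the image of the slice has volume at least $c\Lambda_i$. Therefore $\mathcal N(P(E),\delta)\ge cV(\delta)$.

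Put $\rho=\delta^{1-\eta}$ for a small fixed $\eta>0$. By (1) and (3),
$$V(\delta)\le V(\rho)(\rho/\delta)^{d_\mu}\delta^{-o(1)}.$$
If the maximum defining $V(\rho)$ were attained at some $i\ge u+1$, we would have $V(\delta)\ge V(\rho)(\rho/\delta)^{u+1}$. This is impossible for small $\delta$, since $u+1>d_\mu$. Consequently $V(\rho)\le C\delta^{-u(1-1/r)}$.

On the retained part of $\mathcal G$, the point $y$ lies in $A$ and within $C\delta$ of one of the sets $P(Z)$. Summing over cubes and using (1) and (3), we obtain
$$c_0\le\delta^{-(1+\theta)m/r}\,\delta^{-u(1-1/r)}\rho^{d_\mu}\delta^{-o(1)}=\delta^{(m_r-(1+\theta)m)/r-\eta d_\mu-o(1)}.$$
For small $\eta$ the right side tends to zero, a contradiction. The last assertion follows by taking $\theta=0$ and using data processing. ∎

### 3.2. Counting leaves

We use the following case of [14, Theorem 1.11]; see [17] for a related projection theorem. Fix an integer $q\ge1$, a bound on coefficients, and $\varepsilon>0$. Let $F$ be a finite set of real polynomials of degree at most $q$ obeying this bound. Suppose that every $C^q([0,1])$-ball of radius $t\ge\Delta$ contains at most $t/\Delta$ of them. Then, for sufficiently small $\Delta$,
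$$\Big\|\sum_{p\in F}\mathbf 1_{p^\Delta}\Big\|_{(q+1)/q}\le\Delta^{-\varepsilon}(\Delta\,\#F)^{q/(q+1)}, \tag{4}$$
where $p^\Delta$ is the $\Delta$-neighborhood of the graph of $p$ over $[0,1]$. We first transfer this estimate to arbitrary dimension and codimension.

**Lemma 2.** *Fix integers $u,e,N\ge1$ and numbers $C_0,\varepsilon>0$. Let $F$ be a finite set of polynomial maps $\mathbb R^u\to\mathbb R^e$ of degree at most $N$, with coefficients bounded by $C_0$. Suppose that every ball of radius $t\ge\Delta$ in coefficient space contains at most $C_0t/\Delta$ of them. For $p\in F$, let $X_p\subset[0,1]^u$ be compact with $\lambda(X_p)\ge1/2$. Then, for sufficiently small $\Delta$,*
$$\lambda\Big(\bigcup_{p\in F}\{(x,y):x\in X_p,\ |y-p(x)|\le\Delta\}\Big)\ge\Delta^{e+\varepsilon}\#F.$$

*Proof.* Passing to a subset of comparable size, we may assume that $F$ is $\Delta$-separated. Let $n(x)=\mathcal N(\{p(x):p\in F,\ x\in X_p\},\Delta)$. The volume in question is at least $c\Delta^e\int n$.

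For $b\in[-1,1]^u$ define
$$x_b(t)=b+\big(t,t^{N+1},\dots,t^{(N+1)^{u-1}}\big),\qquad L_bp(t)=\sum_{i=1}^e t^{(i-1)(N+1)^u}p_i(x_b(t)).$$
Distinct monomials in the components of $p(b+\cdot)$ become distinct powers of $t$. So $L_b$ is an injective linear map into polynomials of a fixed degree $q$. By compactness, it is bi-Lipschitz uniformly in $b$. Hence (4) applies to $L_bF$ at the scale $c\Delta$, for a small constant $c$.

Let $T_{p,b}=\{t\in[0,1]:x_b(t)\in X_p\}$. Fubini's theorem gives $\int\lambda(T_{p,b})\,db=\lambda(X_p)$. Thus $\sum_p\lambda(T_{p,b})\ge2^{-u-2}\#F$ for all $b$ in a set of measure at least $1/4$. For such $b$ put
$$U_b=\bigcup_p\{(t,y):t\in T_{p,b},\ |y-L_bp(t)|\le c\Delta\}.$$
Hölder's inequality and (4), with any exponent $\varepsilon'>0$, give
$$c\,\Delta\,\#F\le\lambda(U_b)^{1/(q+1)}\Delta^{-\varepsilon'}(\Delta\,\#F)^{q/(q+1)}.$$

For fixed $t$, the number $L_bp(t)$ is a bounded linear function of $p(x_b(t))$. Therefore $\lambda(U_b)\le C\Delta\int_0^1n(x_b(t))\,dt$. Integrating in $b$ yields $\int n\ge c\Delta^{(q+1)\varepsilon'}\#F$. Take $(q+1)\varepsilon'<\varepsilon$. ∎

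Now let $\mu$ be as in Theorem 1(b), with $u\ge1$; the case $u=0$ belongs to (c). Fix a real $s\ge0$ with $m+s>m_r$, and a Borel set $B$ with $\mu(B)>0$. Choose $\sigma,a,\tau>0$ and an integer $N$ such that
$$d_\mu-u<\sigma<1,\qquad a\sigma<m-u+s,\qquad r(1+\tau)^2<a<N. \tag{5}$$
We use the scales
$$n_i=\lfloor(1+\tau)^i\rfloor,\qquad \ell_i=2^{-n_i},\qquad \delta_i=\ell_i^a,$$
so that $\delta_{i-1}\asymp\ell_i^{a/(1+\tau)}$.

The restriction $\mu|_B$ is not singular to some graph measure $\mu_0$. Let $\nu$ be the law of its leaves. By conditioning, we may assume that $\nu$ is carried by a set $\Gamma$ that is bounded in $C^{N+1}$. We work in the affine coordinates of $\mu_0$. Choose a regular set $A\subset B$ of positive measure on which $\mu$ and $\mu_0$ are equivalent.

A *cube of level $i$* is a dyadic cube $Q\subset[0,1]^u$ of side $\ell_i$. A leaf $g\in\Gamma$ is *heavy over $Q$* if $(x,g(x))\in A$ for at least half of the points $x\in Q$. Distances *over $Q$* are taken in the supremum norm on $Q$.

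**Lemma 3.** *Let $i$ be large and let $Q$ have level $i$. Let $G$ be a Borel set of leaves that are heavy over $Q$, with diameter at most $\delta_{i-1}$ over $Q$. Then $G$ has a Borel partition into at most $(\delta_{i-1}/\delta_i)^\sigma$ sets of diameter at most $\delta_i$ over $Q$.*

*Proof.* Write $\ell=\ell_i$, $\rho=\delta_{i-1}$, $\delta=\delta_i$ and $e=d-u$. There is nothing to prove if $e=0$.

Let $p_g$ be the Taylor polynomial of degree $N$ of $g$ on $Q$, rescaled to $[0,1]^u$. Its error is $O(\ell^{N+1})=o(\delta)$. Regard $p_g$ as a point of a coefficient space $\mathbb R^n$, and partition $G$ using a grid of mesh $c\delta$ in that space. For small $c$, the classes have diameter at most $\delta$ over $Q$. Let $F$ contain one point $p_g$ from each occupied grid cube. It has diameter at most $C\rho$. Suppose that $\#F>(\rho/\delta)^\sigma$.

Fix $\sigma'\in(d_\mu-u,\sigma)$ and put $L=\lceil(\rho/\delta)^{(\sigma-\sigma')/2}\rceil$. Group the grid cubes into dyadic cubes of side $2^jc\delta$, $j\ge0$. Choose a smallest such cube containing at least $L2^{j\sigma'}$ points of $F$. By pigeonholing one exists, and its side $R=2^jc\delta$ is at most $C\rho\le\ell$. It contains at most $2^{jn}$ points, so
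$$R/\delta\ge cL^{1/n}\ge\delta^{-c'} \tag{6}$$
for a fixed $c'>0$.

List the points of $F$ in this cube so that every dyadic subcube occupies an interval of the list. Keep every $L$-th point until $\lfloor2^{j\sigma'}\rfloor$ have been kept. By minimality, a subcube of side $2^{j'}c\delta$ contains at most $1+2^{j'}$ kept points. Let $g_0$ be a kept leaf. Lemma 2 applies to the kept polynomials $(p_g-p_{g_0})/R$, with $\Delta=2^{-j}$ and with the sets $X_p$ supplied by heaviness.

Let $A'$ be the part of $A$ over $Q$ that lies within $CR$ of the graph of $g_0$. Undoing the rescaling, we find that the $C\delta$-neighborhood of $A'$ has volume at least
$$c\,\ell^u\delta^e(R/\delta)^{\sigma'-\varepsilon}.$$
On the other hand, $A'$ is covered by $C(\ell/R)^u$ balls of radius $R$. By (1), the same volume is at most
$$(\ell/R)^u(R/\delta)^{d_\mu}\delta^{d-o(1)}=\ell^u\delta^e(R/\delta)^{d_\mu-u}\delta^{-o(1)}.$$
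For $\varepsilon<\sigma'-(d_\mu-u)$ and large $i$, these bounds contradict (6). ∎

### 3.3. Construction of the generator

Call a Borel map $\Phi:[0,1]^m\times[0,1]\to\mathbb R^d$ an *$s$-family* if its members $\Phi(\cdot,b)$ are bounded in $C^r$ and, for all $0<\delta<1$, are covered by $C\delta^{-s/r}$ balls of radius $\delta$ in the supremum norm. A $0$-family has finitely many members. The variable $b$ stands in for missing latent variables and will be removed at the end.

**Lemma 4.** *In the setting of Section 3.2, there is an $s$-family $\Phi$ such that $\Phi_*\lambda$ is not singular to $\mu|_B$.*

*Proof. Step 1: a tree of leaves.* For $Q$ of level $i\ge i_0$, let $\Gamma_Q$ consist of the leaves that are heavy over $Q$ and over all its ancestors of level at least $i_0$. Let $Q_i(x)$ be the cube of level $i$ containing $x$, and put
$$S=\{(g,x):g\in\Gamma_{Q_i(x)}\text{ for all }i\ge i_0\}.$$
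Since $A$ is closed, $(g,x)\in S$ implies $(x,g(x))\in A$. By the Lebesgue density theorem on each leaf, $\beta=(\nu\otimes\lambda)(S)$ is positive for large $i_0$. Fix such an $i_0$, beyond which Lemma 3 also applies.

At level $i_0$, partition each $\Gamma_Q$ into finitely many Borel classes of diameter at most $\delta_{i_0}$ over $Q$. At each later level, intersect the classes of the parent cube with $\Gamma_Q$ and subdivide them by Lemma 3. We obtain nested partitions $\mathcal P_Q$ of $\Gamma_Q$, with diameters at most $\delta_i$ over $Q$ and
$$\#\mathcal P_Q\le C\delta_i^{-\sigma}. \tag{7}$$

*Step 2: allocation of latent volume.* Write the variables as $(x,w,b)\in[0,1]^u\times[0,1]^{m-u}\times[0,1]$. A *cell* of level $i$ is a product $Q\times W\times J$, where $Q$ and $W$ are dyadic cubes of side $\ell_i$ and $J$ is a dyadic interval of length $2^{-\lfloor sn_i\rfloor}$. The volume of $W\times J$ is $v_i\le2\ell_i^{m-u+s}$. By (5), there is $i_1\ge i_0$ with
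$$\sum_{i\ge i_1}\big(C\delta_i^{-\sigma}v_i+2m\ell_i^\tau\big)<\beta. \tag{8}$$

We label some cells over $Q$ by classes $G\in\mathcal P_Q$, ignoring $\nu$-null classes. Let $\omega(Q,G)$ be the total $(w,b)$-volume labeled $G$ over $Q$.

- At level $i_1$, give the label $G$ to $\lfloor\nu(G)/v_{i_1}\rfloor$ cells.
- Let $Q'\subset Q$ have level $i+1$, and let $G'\in\mathcal P_{Q'}$ be contained in $G$. Among the cells over $Q'$ whose parent is labeled $G$, give the label $G'$ to $\lfloor\omega(Q,G)\nu(G')/(\nu(G)v_{i+1})\rfloor$ cells.

There is enough room to use distinct cells, because $\sum_{G'\subset G}\nu(G')\le\nu(G)$. By induction, $\omega(Q,G)\le\nu(G)$. Moreover, the deficit $\sum_G(\nu(G)-\omega(Q,G))$ increases by at most $v_{i+1}\#\mathcal P_{Q'}$ in passing from $Q$ to $Q'$.

Let $E$ consist of the points that, at every level $i\ge i_1$, lie in a labeled cell with $(x,w)$ at distance at least $\ell_i^{1+\tau}$ from the boundary of $Q\times W$. By (7) and (8), $\lambda(E)>0$.

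*Step 3: the map.* For each pair $(Q,G)$ choose a leaf in $G$. For a labeled cell $\Pi=Q\times W\times J$, let $g_\Pi$ be the leaf chosen for its label. Let $\hat g_\Pi$ be that of its parent, with $\hat g_\Pi=0$ at level $i_1$. Let $\zeta_\Pi$ be a smooth cutoff supported inside $Q\times W$ and equal to one at distance at least $\ell_i^{1+\tau}$ from the boundary, with $j$-th derivatives $O(\ell_i^{-(1+\tau)j})$. Define
$$\Phi(x,w,b)=\Big(x,\ \sum_{i\ge i_1}\ \sum_{\Pi\text{ labeled, of level }i}\zeta_\Pi(x,w)\,\mathbf 1_J(b)\,(g_\Pi-\hat g_\Pi)(x)\Big).$$

For $i>i_1$, both leaves belong to the parent's class, so $|g_\Pi-\hat g_\Pi|\le\delta_{i-1}$ on $Q$. Taylor's formula and the equivalence of norms on polynomials bound the derivatives of order $j\le N$ of this difference by
$$C\ell_i^{-j}(\delta_{i-1}+\ell_i^{N+1})\le C\ell_i^{-j}\delta_{i-1}.$$
For fixed $b$, the terms of one level have disjoint supports. By Leibniz' rule and interpolation, their sum has $C^r$ norm at most $C\delta_{i-1}\ell_i^{-(1+\tau)r}$. This is summable by (5).

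The partial sum through level $i$ takes at most $\ell_i^{-s}$ values as a function of $b$, and the remainder is uniformly at most $C\delta_i$. If $C\delta_i\le\delta<C\delta_{i-1}$, then $\delta\le C'\ell_i^r$, so $\ell_i^{-s}\le C''\delta^{-s/r}$. Thus $\Phi$ is an $s$-family.

*Step 4: the generated measure.* On $E$ the sum telescopes, and its $i$-th partial sum is the leaf chosen for the label at level $i$. Let $\psi\ge0$ be bounded and continuous. Use $\omega(Q,G)\le\nu(G)$ and the fact that the diameters of the classes tend to zero. For almost every $x$ we obtain
$$\int\mathbf 1_E\,\psi(\Phi)\,dw\,db\le\lim_{i\to\infty}\int_{\Gamma_{Q_i(x)}}\psi(x,g(x))\,d\nu(g)=\int\mathbf 1_S(g,x)\,\psi(x,g(x))\,d\nu(g).$$
Integration in $x$ gives $0\ne\Phi_*(\lambda|_E)\le\mu_0|_A\ll\mu|_B$. ∎

*Proof of Theorem 1(b).* Fix $s\ge0$ with $m+s>m_r$. Compose the families with a smooth map into $[0,1]^d$ that fixes the support of $\mu$, so that they take values in $[0,1]^d$. Lemma 4 and exhaustion give countably many $s$-families with $\mu\ll\sum_j2^{-j}\Phi_{j*}\lambda$. If $\varrho$ is the density, then
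$$\mu=\sum_j2^{-j}\Phi_{j*}\big((\varrho\circ\Phi_j)\lambda\big).$$

Fix $\varepsilon>0$. Truncate this sum, and approximate each $\varrho\circ\Phi_j$ in $L^1$ by a non-negative step function on dyadic cubes. The restriction of an $s$-family to a cube becomes an $s$-family after rescaling. Finite mixtures are obtained by concatenation in $b$. Hence there is a single $s$-family $\Phi$ with $\|\mu-\Phi_*\lambda\|\le\varepsilon$.

Replace each member of $\Phi$ by a member within distance $\varepsilon\delta$, taken from a list of $n\le C_\varepsilon\delta^{-s/r}$ members. This changes the smoothed law by at most $\varepsilon$. If $s=0$, we list all members and make no replacement.

Put $L=\lceil(n/\varepsilon)^{1/m}\rceil$ and round the weights of the listed members to multiples of $L^{-m}$. This costs $O(\varepsilon)$. Divide $[0,1]^m$ into $L^m$ equal cubes, and place rescaled copies of the members on them according to these weights. Multiply each copy by a cutoff that vanishes near the boundary of its cube and equals one on a fraction $1-\varepsilon$ of it. The resulting generator satisfies
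$$\|\phi\|_{C^r}\le C_\varepsilon L^r\le C'_\varepsilon\delta^{-s/m},\qquad\|\mu^\delta-(\phi_*\lambda)^\delta\|\le C\varepsilon.$$
For $s=0$ it does not depend on $\delta$, and the error bound also holds at $\delta=0$.

If $m>m_r$, take $s=0$. Otherwise choose $m_r-m<s<\theta m$, so that $\phi\in\mathcal H_{K_\delta}$ for small $\delta$. Since $\varepsilon$ was arbitrary, (b) follows. ∎

*Proof of Theorem 1(c).* We repeat the construction with $u=0$, so that leaves are points. Given $m+s>rd_*$, choose the parameters in (5) with its first condition replaced by $\sigma>d_*$. Every set of positive measure contains a compact set $A$ of positive measure on which $\mu(B(y,t))\ge ct^\sigma$ for $t\le1$. Thus $\mathcal N(A,t)\le Ct^{-\sigma}$. Take $\Gamma=A$ and $\nu=\mu(\cdot\,|A)$. Dyadic cubes in $\mathbb R^d$ provide nested partitions satisfying (7), which replaces Step 1. The remaining steps are unchanged. ∎

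## 4. Learning theory for SRB measures

Let $\mu_T$ be the normalized occupation measure of the trajectory $\{\varphi_t(x_0)\}_{0\le t\le T}$. Let $p_\phi>0$ be the density of $(\phi_*\lambda)^\delta$. We use the discriminators of [1, 2], shrunk towards $1/2$:
$$\mathcal H_D=\Big\{D_{\phi,\phi'}=\frac14+\frac12\,\frac{p_\phi}{p_\phi+p_{\phi'}}\ :\ \phi,\phi'\in\mathcal H_K\Big\}.$$
Up to the additive constant $\log4$, the GAN loss with added noise is
$$\mathcal L(\phi,D)=\int\log(2D)\,d\mu^\delta+\int\log(2-2D)\,p_\phi\,d\lambda.$$
The empirical loss $\hat{\mathcal L}_T$ has $\mu_T$ in place of $\mu$. Integrals over the latent variable and the noise require no data and are evaluated exactly. The trained generator is any
$$\hat\phi_T\in\operatorname*{arg\,min}_{\phi\in\mathcal H_K}\ \sup_{D\in\mathcal H_D}\hat{\mathcal L}_T(\phi,D).$$
A minimizer exists because $\mathcal H_K$ is compact in the supremum norm.

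**Theorem 2.** *Let $\mu$ be a thin hyperbolic SRB measure, and let $m\ge u$, $\gamma>0$ and $\theta\ge0$. For integer $T\to\infty$, train with $\delta=T^{-\gamma}$ and with $K=\delta^{-\theta+o(1)}\to\infty$. The following hold for $\mu$-almost every $x_0$, and also for all $x_0$ in a set of positive Lebesgue measure.*

*(a) If $m_r<(1+\theta)m<r/\gamma$, then $\mathfrak d_{\rm JS}\big(\mu^\delta\|(\hat\phi_{T*}\lambda)^\delta\big)\to0$.*

*(b) If $(1+\theta)m<m_r$, this divergence tends to $\log4$.*

*(c) If $\gamma>1/(d_\mu-1)$, then $\mathfrak d_{\rm JS}(\mu^\delta\|\mu_T^\delta)\to\log4$.*

*Without thinness, (a) holds with $rd_\mu$ in place of $m_r$.*

Every $\gamma<1/(d_\mu-u)$ is admissible in (a), already with $K=\log T$. It suffices to take $m$ large and $\gamma m<r<(m-u)/(d_\mu-u)$. Since $u\ge2$, the ranges of (a) and (c) always overlap.

The proof needs a uniform ergodic theorem for growing classes of rapidly varying functions. Comparable results for blocks of weak Bernoulli processes are due to Marton and Shields [18]. Here we use Hopf's argument in place of mixing.

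**Lemma 5.** *Let $\mu$ be a hyperbolic SRB measure. Let $\mathcal F_T$ be finite sets of functions $\mathbb R^d\to[-1,1]$ with Lipschitz constants $O(T^b)$ and $\log\#\mathcal F_T=O(T^a)$, where $b<\infty$ and $a<1$. Then*
$$\max_{\psi\in\mathcal F_T}|\mu_T(\psi)-\mu(\psi)|\to0$$
*for $\mu$-almost every $x_0$, and for every point on the stable manifold of such an $x_0$.*

*Proof.* For an integer $L$, put $A_L\psi=L^{-1}\int_0^L\psi\circ\varphi_t\,dt$. Let $E_n$ be conditional expectation with respect to $f^{-n}\xi$; these partitions increase with $n$. Define
$$e_L=\sup_\psi|E_0A_L\psi-\mu(\psi)|+\sup_\psi\big|A_L\psi\circ f^{-L}-E_0(A_L\psi\circ f^{-L})\big|,$$
where the suprema run over $|\psi|\le1$ with Lipschitz constant at most $e^{\sqrt L}$. Then $e_L\le4$. We claim that $e_L\to0$ almost everywhere.

If two orbits approach each other exponentially, their averages of such a $\psi$ differ by at most
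$$\frac1L\int_0^L\min\{2,Ce^{\sqrt L-ct}\}\,dt\longrightarrow0. \tag{9}$$
Points in one atom of $\xi$ approach each other exponentially in backward time. By dominated convergence, the second supremum tends to zero.

For the first supremum, take the triple of Lemma 1(3), and let $\varrho_x\mu$ be the law of $y'$. The time shift changes an average by at most $2/L$. By (9) and dominated convergence, $E_0A_L\psi(x)-\int A_L\psi\,\varrho_x\,d\mu\to0$ uniformly in $\psi$. The mean ergodic theorem gives
$$\Big|\int A_L\psi\,\varrho_x\,d\mu-\mu(\psi)\Big|\le\Big\|\frac1L\int_0^L\varrho_x\circ\varphi_{-t}\,dt-1\Big\|_{L^1(\mu)}\longrightarrow0.$$
This proves the claim.

Now take $L=\lceil(\log T)^3\rceil$ and $T'=L\lfloor T/L\rfloor$. For large $T$, every $\psi\in\mathcal F_T$ is admissible in the suprema. With $M_n=(E_{n+L}-E_n)(A_L\psi\circ f^n)$, we have
$$|A_L\psi\circ f^n-\mu(\psi)-M_n|\le e_L\circ f^n+e_L\circ f^{n+L}. \tag{10}$$
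Along each residue class modulo $L$, the $M_n$ are martingale differences bounded by $2$. Azuma's inequality yields
$$\mu\Big(\max_{\psi\in\mathcal F_T}\Big|\frac1{T'}\sum_{n<T'}M_n\Big|>\varepsilon\Big)\le2L\,\#\mathcal F_T\,e^{-\varepsilon^2\lfloor T/L\rfloor/8}.$$
This is summable in $T$, so these maxima tend to zero almost surely.

The averages of the right side of (10) also tend to zero. To see this, apply Birkhoff's theorem to $\sup_{L\ge L_0}e_L$ and let $L_0\to\infty$. Finally, the average of $A_L\psi\circ f^n$ over $n<T'$ differs from $\mu_T(\psi)$ by $O(L/T)$.

Moving $x_0$ along its stable manifold changes $\mu_T(\psi)$ by $O(T^{-1}\log T)$, uniformly on $\mathcal F_T$. This proves the last assertion. ∎

*Proof of Theorem 2.* We begin with a minimum distance argument in the manner of Yatracos [19]. Let $\phi_0\in\mathcal H_K$ minimize $\|\mu^\delta-p_\phi\lambda\|$, with minimum $\varepsilon_T$. Put
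$$\psi_D=\kappa_\delta*\log(2D),\qquad\Delta_T=\sup_{D\in\mathcal H_D}|\mu_T(\psi_D)-\mu(\psi_D)|.$$
Then $|\hat{\mathcal L}_T-\mathcal L|\le\Delta_T$. Since $|\log(2D)|\le1$ and $4D(1-D)\le1$, we have $\mathcal L(\phi_0,D)\le\varepsilon_T$ for all $D$. By the definition of $\hat\phi_T$,
$$\sup_D\mathcal L(\hat\phi_T,D)\le\varepsilon_T+2\Delta_T.$$

Write $p_0=p_{\phi_0}$, $\hat p=p_{\hat\phi_T}$ and $v=(p_0-\hat p)/(p_0+\hat p)$. The discriminator $D=D_{\phi_0,\hat\phi_T}$ satisfies $2D=1+v/2$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and then Cauchy–Schwarz, we obtain
$$\mathcal L(\hat\phi_T,D)\ge\frac14\int(p_0+\hat p)v^2\,d\lambda-\varepsilon_T\ge\frac18\|p_0-\hat p\|_1^2-\varepsilon_T.$$
Hence
$$\|\mu^\delta-(\hat\phi_{T*}\lambda)^\delta\|\le\varepsilon_T+4\sqrt{\varepsilon_T+\Delta_T}. \tag{11}$$

In case (a), $\varepsilon_T\to0$ by Theorem 1(b), or by Theorem 1(c) without thinness. It remains to bound $\Delta_T$.

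The function $\log p_\phi(y)$ is $\delta^{-1}$-Lipschitz in $y$, and in $\phi$ for the supremum norm. Thus $\psi_{D_{\phi,\phi'}}$ is $C\delta^{-1}$-Lipschitz in $y$, $\phi$ and $\phi'$. By the Kolmogorov–Tikhomirov bound [20], $\mathcal H_K$ has a $(\delta/\log T)$-net of logarithmic size at most
$$C(K\delta^{-1}\log T)^{m/r}=T^{\gamma(1+\theta)m/r+o(1)}.$$
The exponent is less than one. Pairs from this net approximate every $\psi_D$ to within $C/\log T$, so Lemma 5 gives $\Delta_T\to0$. The stable manifolds through a set of full $\mu$-measure cover a set of positive Lebesgue measure [21]. This proves (a).

Part (b) is Theorem 1(a).

For (c), fix $M$. The $M\delta$-neighborhood of the trajectory is covered by $C_MT/\delta$ balls of radius $\delta$. By (1), it meets any fixed regular set in measure at most $T\delta^{d_\mu-1-o(1)}\to0$. So its $\mu$-measure tends to zero for every $M$, and therefore so does its $\mu^\delta$-measure. Its $\mu_T^\delta$-measure is arbitrarily close to one when $M$ is large. ∎

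## 5. Test cases

### 5.1. Lorenz attractor

At the classical parameters, the Lorenz attractor carries a hyperbolic SRB measure [22, 23]. Its exponents $\chi_1>0>\chi_3$ satisfy $\chi_1+\chi_3=-41/3$ in the usual time unit. By Lemma 1 it is thin, with $u=2$ and $d_\mu=2+\chi_1/|\chi_3|$. Therefore
$$m_r=2+r\,\frac{\chi_1}{|\chi_3|}.$$

The standard numerical value $\chi_1\approx0.906$ gives $|\chi_3|/\chi_1\approx16.1$. With this value:

- Three latent variables suffice up to smoothness about $16$, and 100 latent variables up to smoothness about $1580$.
- The trajectory cannot resolve the measure below a scale of about $T^{-0.94}$.
- A GAN with $m=100$, $r=1550$ and $K=\log T$ resolves it at the scale $T^{-15}$.

These statements are asymptotic. They do not estimate the values of $K$ or $T$ needed in practice.

### 5.2. Two-dimensional Navier–Stokes flow

With periodic boundary conditions and steady forcing, the global attractor has box dimension at most $d_*=CG^{2/3}(1+\log G)^{1/3}$ for large Grashof number $G$ [24]. Let $\pi$ be a Lipschitz map from the attractor to $(0,1)^d$, such as a grayscale rendering. Let $\mu$ be the image of any ergodic measure, and train on the rendered trajectory.

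For fixed $K$ and $\delta$, the functions $\psi_D$ are bounded and equicontinuous. Hence $\Delta_T\to0$ along every generic trajectory. If $m>rd_*$, Theorem 1(c) and (11) give
$$\lim_{K\to\infty}\ \sup_{\delta>0}\ \limsup_{T\to\infty}\mathfrak d_{\rm JS}\big(\mu^\delta\|(\hat\phi_{T*}\lambda)^\delta\big)=0.$$
This needs neither a density nor the SRB property, and the condition on $m$ does not involve the number of pixels. We do not claim that it is sharp.

### 5.3. Attractors that are not thin

Beyond the thin range, the numbers of expanding directions and the dimensions of two SRB measures can agree while their thresholds differ. We give an example for diffeomorphisms. The solenoid $(\vartheta,z)\mapsto(2\vartheta,az+e^{i\vartheta}/2)$, with $0<a<1/2$, and its SRB measure both have dimension $1+\log2/\log(1/a)$.

Consider the product of a hyperbolic automorphism of the two-torus with a solenoid of dimension $3/2$, and the product of two solenoids of dimension $7/4$. Both measures have two positive exponents and dimension $7/2$. Take $m=6$ and $r=5$.

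The first measure is $3$-laminated. Its threshold is $11/2$, so it can be approximated.

For the second, each factor has zero area. By the area formula, a generator has rank at most one in each factor almost everywhere on the preimage of the attractor. Its total rank there is thus at most two. The generator is four times continuously differentiable, so its points of rank at most two have an image of dimension at most $2+(6-2)/4=3$ [10, 3.4.3]. Every generated measure is therefore singular to the target.

## 6. Conclusion and outlook

For thin hyperbolic SRB measures, the density assumption of [1, 3] can be replaced by one inequality between latent dimension, smoothness and attractor dimension. Apart from the case of equality, this inequality is necessary and sufficient for approximation. The same smoothness that requires additional latent variables lets the trained generator resolve far finer scales than its training trajectory.

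Three questions remain open: the critical case $(1+\theta)m=m_r$, the rate at which the divergence decays, and the exact threshold for attractors that are not thin, as expected in developed turbulence. We also make no claim about gradient-based training, or about the optimality of the exponent $1/(d_\mu-u)$ among methods that learn the vector field.

## Appendix A. Proof of Lemma 1

Write $W^{cu}(x)=\bigcup_t\varphi_tW^u(x)$ for the weak unstable manifold. It is a $C^\infty$ immersed manifold of dimension $u$. We use three standard facts.

**(P1)** The measures $\mu_x^\xi$ are equivalent to leaf volume on the atoms of $\xi$ [25, Part I, Corollary 6.1.4]. By invariance and Fubini's theorem, a Borel set is therefore $\mu$-null if and only if it has zero volume in $W^{cu}(x)$ for almost every $x$.

**(P2)** Almost every point lies in one of countably many compact *boxes* $P$ of positive measure, which are small pieces of Pesin sets [21, 26]. In affine coordinates adapted to $P$, the discs $W^{cu}_{\rm loc}(z)$, $z\in P$, are $C^\infty$ graphs over a common cube. They vary continuously in $C^1$, contain $z$ in their interior, and are equal or disjoint. The same holds for the stable discs. For $y,z\in P$, the discs $W^s_{\rm loc}(y)$ and $W^{cu}_{\rm loc}(z)$ meet in one point $[y,z]$, and $|[y,z]-z|\le C|y-z|$. The stable holonomies between the weak unstable discs are absolutely continuous, with uniformly bounded Jacobians.

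**(P3)** The stable conditional measures have an exact dimension $d^s=\sum_i\gamma_i$, where $\gamma_i\ge0$ and $h=\sum_i\gamma_i|\chi_i|$, the sums running over the distinct negative exponents. The upper local dimension of $\mu$ is at most $u+d^s$ [25, Part II]. In particular $0<d^s\le h/\chi$, with equality if all negative exponents coincide.

*Proof of (1).* Choosing $z\sim\mu(\cdot\,|P)$ and taking the leaf $W^{cu}_{\rm loc}(z)$ defines a graph measure. Let $B\subset P$ be null for it. After removing a $\mu$-null set from $B$, every $z\in B$ has a leaf neighborhood in which $B$ has zero volume. Leaves are second countable, so $B$ has zero volume in each of them. By (P1), $\mu(B)=0$.

*Proof of (2).* For diffeomorphisms, exact dimensionality is proved in [27]. For our flows it suffices, by (P3), to bound the lower local dimension. Fix $z_0\in P$ and put $\pi(y)=[y,z_0]$. By (P1) and (P2), $\pi_*(\mu|_P)$ has a density on $W^{cu}_{\rm loc}(z_0)$. The fibers of $\pi$ are the sets $P\cap W^s_{\rm loc}(y)$. Their conditional measures are locally proportional to restrictions of the stable conditional measures, so they have local dimension $d^s$ almost everywhere.

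Fix $\varepsilon>0$. Let $P_M\subset P$ consist of the points $y$ for which the density at $\pi(y)$ is at most $M$, and the conditional measure of $B(y,t)$ is at most $Mt^{d^s-\varepsilon}$ for all $t\le1$. These sets exhaust $P$ in measure. For $z\in P$, the set $\pi(P\cap B(z,t))$ is the holonomy image of a subset of $B(z,Ct)\cap W^{cu}_{\rm loc}(z)$. It therefore has volume at most $Ct^u$, and
$$\mu(P_M\cap B(z,t))\le CM^2t^{u+d^s-\varepsilon}.$$
By the Besicovitch density theorem, the lower local dimension of $\mu$ is at least $u+d^s-\varepsilon$ almost everywhere on $P_M$. Let $M\to\infty$ and $\varepsilon\to0$.

*Proof of (3).* Take $y\sim\mu_x^\xi$ and an independent uniform $t_0\in[0,1]$. For almost every $x$, the law of $\tilde y=\varphi_{t_0}(y)$ is absolutely continuous on $W^{cu}(x)$, and $\tilde y$ almost surely lies in a box. Let $P$ be the first such box. Given $P$, draw $z\sim\mu(\cdot\,|P)$ independently, and set $y'=[\tilde y,z]$. Then $y'$ lies on the stable manifold of $\tilde y$.

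If $\mu(B)=0$, then by (P1) the set $B$ has zero volume in $W^{cu}_{\rm loc}(z)$ for almost every $z$. The set $P\cap W^{cu}(x)$ is covered by countably many local discs. Absolute continuity of the holonomies from these discs shows that $y'\in B$ with probability zero. ∎
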